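\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for Fully Single Loop Bilevel Optimization without Coupled Recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Li, Gu and Huang for their Fully Single Loop Algorithm (FSLA) for bilevel optimization. The algorithm carries three errors: in the inner variable, in the inverse-Hessian-vector product, and in the momentum. Existing analyses bound each error separately and then balance the resulting coupled inequalities. We show that for a suitable ratio of learning rates the three errors form a single vector whose drift is strongly monotone toward zero. Expanding its squared norm once gives the rate $O(\ln K/\sqrt K)$ for the original algorithm, assumptions and learning rate schedule. We also show that the logarithm disappears for bounded objectives or a known horizon, and that it cannot be deleted from the general bound.
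\end{abstract}

\section{Introduction}
A bilevel problem asks us to minimize an outer objective that is evaluated at the minimizer of an inner objective. Its gradient, the hyper-gradient, involves both the inner minimizer and the solution of a linear system in the inner Hessian. The algorithm FSLA of \citet{li} computes neither exactly. It keeps a running estimate of each, improves both by one stochastic step per iteration, and moves the outer variable along a momentum estimate of the hyper-gradient. Their main result, Theorem~5, bounds the average squared hyper-gradient in the nonconvex-strongly-convex case.

The proof of that theorem is long because the three estimates influence one another. It derives three recursions and two auxiliary bounds for moving targets, combines them with different weights, and arrives at seven constraints on the learning rate. This work can be avoided, because the influence goes in only one direction. The inner variable affects the linear system but is not affected by it, and both affect the momentum error only through noise of mean zero. If the inner variable runs faster by a constant factor, completing one square removes the only cross term. We can then treat all the errors as one Euclidean vector. Our contributions are the following:
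\begin{enumerate}
\item We write the two inner updates as one step along an operator that is strongly monotone toward its root. This inequality also gives the Lipschitz continuity of the solutions and of the hyper-gradient.
\item We prove the convergence theorem from one bound on the mean and the size of the increment of the error vector. No lemma of \citet{li} is used and no higher-order term is dropped.
\item We resolve a discrepancy in the statement of the theorem. The version proved in Appendix~D.4 of \citet{li} has a factor $\ln(K+1)$ that is missing from the display in their main text. We prove the former and show, by a separate example, that the factor is needed.
\end{enumerate}

\noindent\textbf{Organization:} Section~2 discusses earlier analyses. Section~3 sets up the problem and proves the monotonicity inequality. Section~4 recalls FSLA and Section~5 presents the convergence theorem. Section~6 concludes. Appendix~A completes the proof of the theorem. Appendix~B treats the logarithm and is not needed for that proof.

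\medskip
\noindent\textbf{Notations:} $\nabla$ is a full gradient and $\partial$ a partial derivative. The Hessian of $G$ in $\omega$ is $\partial_{\omega^2}G$, and the mixed derivative $\partial_{\omega\lambda}G$ has one row for each coordinate of $\lambda$. The norm $\|\cdot\|$ is Euclidean for vectors, including stacked vectors $(a,b)$, and spectral for matrices. $\E_k$ is the expectation conditional on the samples $\xi_1,\dots,\xi_k$.

\section{Related Works}
Non-asymptotic rates for stochastic bilevel optimization begin with the double loop method of \citet{gw}. \citet{li} removed both inner loops and used the STORM momentum of \citet{storm} for the outer variable. Our error quantities, our descent inequality for the outer objective and the general form of our potential are theirs. \citet{soba} studied the related method SOBA under higher-order smoothness, and \citet{shen} analyzed coupled sequences with smooth fixed points. The extra smoothness was removed by \citet{masoba} with a moving average, and by \citet{huang} with an auxiliary sequence. More recently, \citet{pnp} gave a five-step analysis that covers many gradient estimators, and \citet{zhou} tracked the condition number for a method without momentum. These analyses bound the inner error and the linear-system error separately and combine the bounds afterwards.

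Closest to our viewpoint is the work of \citet{zeng}. They assume an inequality of the form in Lemma~\ref{lem:mono} for an abstract lower-level operator, and analyze a different algorithm that averages the samples at both levels. Stabilizing a triangular system by weighting its blocks is a classical idea in control theory \citep[Chapter~9]{khalil}, and expanding the squared distance to a root goes back to \citet{rm}. What we add is the observation that FSLA, momentum included, reduces to one such expansion.

\section{A Monotone Formulation of Hyper-Gradient Approximation}
We consider the problem
\begin{equation}
\min_{\lambda\in\R^m} f(\lambda):=F(\lambda,\omega_\lambda)\qquad\text{s.t.}\quad \omega_\lambda=\arg\min_{\omega\in\R^n}G(\lambda,\omega)
\end{equation}
under the assumptions of \citet[Appendix~A]{li}, with constants of the same kind merged.

\begin{assumption}[Outer function]
$\partial_\lambda F$ and $\partial_\omega F$ are $L_F$-Lipschitz in $(\lambda,\omega)$ and have norm at most $C_F$.
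\end{assumption}
\begin{assumption}[Inner function]
$G$ is of class $C^2$ and $\mu$-strongly convex in $\omega$. The maps $\partial_\omega G$, $\partial_{\omega\lambda}G$ and $\partial_{\omega^2}G$ are $L_G$-Lipschitz in $(\lambda,\omega)$. In particular the last two have norm at most $L_G$.
\end{assumption}
\begin{assumption}[Bounded variance]
The sampled functions $F(\cdot\,;\xi)$ and $G(\cdot\,;\xi)$ also satisfy Assumptions A and B. They give unbiased estimates of the five derivatives above, each with mean squared error at most $\sigma^2$.
\end{assumption}

We make three conventions of the original proof explicit: the outer variable is unconstrained, all samples are independent, and $f^*=\inf f$ is finite. (That proof discards the final value of its potential, which amounts to normalizing $f\ge0$.)

Let $v_\lambda=\partial_{\omega^2}G(\lambda,\omega_\lambda)^{-1}\partial_\omega F(\lambda,\omega_\lambda)$, and write
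\[
z=(\omega,v),\qquad z_\lambda=(\omega_\lambda,v_\lambda),\qquad x=(\lambda,z).
\]
Fix any $M\ge C_F/\mu$, so that $\|v_\lambda\|\le M$, and put $\rho=(L_F+ML_G)/\mu$. Define
\begin{equation}
H(x)=\frac1\mu\Big((1+\rho^2)\,\partial_\omega G,\ \ 2\,(\partial_{\omega^2}G\,v-\partial_\omega F)\Big),
\qquad
h(x)=\partial_\lambda F-\partial_{\omega\lambda}G\,v,
\end{equation}
with all derivatives evaluated at $(\lambda,\omega)$. Their sampled versions are $H(x;\xi)$ and $h(x;\xi)$. We have
\begin{equation}\label{eq:root}
H(\lambda,z_\lambda)=0,\qquad h(\lambda,z_\lambda)=\nabla f(\lambda).
\end{equation}
The first identity is the definition of $z_\lambda$. The second is the usual hyper-gradient formula, obtained by implicit differentiation of $\partial_\omega G(\lambda,\omega_\lambda)=0$. The weights in $H$ are chosen to make the next lemma true.

\begin{lemma}\label{lem:mono}
For all $\lambda$ and $z$, we have $\langle H(\lambda,z),\,z-z_\lambda\rangle\ge\|z-z_\lambda\|^2$.
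\end{lemma}
\begin{proof}
Let $a=\|\omega-\omega_\lambda\|$ and $b=\|v-v_\lambda\|$. Strong convexity gives $\langle\partial_\omega G,\omega-\omega_\lambda\rangle\ge\mu a^2$. Next,
\[
\partial_{\omega^2}G\,v-\partial_\omega F=\partial_{\omega^2}G\,(v-v_\lambda)+\big[\partial_{\omega^2}G\,v_\lambda-\partial_\omega F\big].
\]
The bracket is $\mu\rho$-Lipschitz in $\omega$ and vanishes at $\omega_\lambda$, so its norm is at most $\mu\rho a$. Since $\partial_{\omega^2}G\succeq\mu I$,
\[
\langle H(\lambda,z),z-z_\lambda\rangle\ge(1+\rho^2)a^2+2b^2-2\rho ab=a^2+b^2+(\rho a-b)^2.\qedhere
\]
\end{proof}

The remaining regularity is expressed by one constant. The proof is in Appendix~A.1.

\begin{proposition}\label{prop:L}
There is $L\ge 2L_G/\mu\ge2$, depending only on $L_F,L_G,\mu,M$, such that:
\begin{itemize}
\item[a)] On $X=\{x:\|v\|\le M\}$, the maps $H$, $h$ and $h(\cdot\,;\xi)$ are $L$-Lipschitz, and $H(x;\xi)$ and $h(x;\xi)$ are unbiased with mean squared error at most $L^2\sigma^2$.
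\item[b)] The maps $\lambda\mapsto z_\lambda$ and $\nabla f$ are $L$-Lipschitz.
\end{itemize}
\end{proposition}

\section{The Fully Single Loop Algorithm (FSLA)}
Algorithm~\ref{alg} is the method of \citet{li}. Their schedule is $\alpha_k=\delta/\sqrt{k+1}$.

\begin{algorithm}[ht]
\caption{FSLA \citep{li}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\lambda_0,\omega_0,d_0$ and $v_0$ with $\|v_0\|\le M$; rates $\alpha_k$; constants $c_\tau,c_\beta,c_\eta$
\FOR{$k=0,\dots,K-1$}
\STATE Draw five independent samples $\xi_{k+1}=(\xi^1,\dots,\xi^5)$
\STATE $\lambda_{k+1}\leftarrow\lambda_k-\alpha_kd_k$
\STATE $\omega_{k+1}\leftarrow\omega_k-c_\tau\alpha_k\,\partial_\omega G(\lambda_{k+1},\omega_k;\xi^1)$
\STATE $v_{k+1}\leftarrow v_k-c_\beta\alpha_k\big(\partial_{\omega^2}G(\lambda_{k+1},\omega_k;\xi^3)\,v_k-\partial_\omega F(\lambda_{k+1},\omega_k;\xi^2)\big)$
\STATE $d_{k+1}\leftarrow h(x_{k+1};\xi_{k+1})+(1-c_\eta\alpha_k)\big(d_k-h(x_k;\xi_{k+1})\big)$, where $h$ uses $\xi^4$ for $F$ and $\xi^5$ for $G$
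\ENDFOR
\end{algorithmic}
\end{algorithm}

We tie its three constants to one number $c\ge1$:
\begin{equation}\label{eq:gains}
c_\tau=c\,(1+\rho^2)/\mu,\qquad c_\beta=2c/\mu,\qquad c_\eta=c.
\end{equation}
Let $e_k=d_k-h(x_k)$ be the momentum error, and let $N_k(x)=h(x;\xi_{k+1})-h(x)$ be the sampling noise. Lines 5--7 now read
\begin{equation}\label{eq:update}
\begin{aligned}
z_{k+1}-z_k&=-c\alpha_k\,H(\lambda_{k+1},z_k;\xi_{k+1}),\\
e_{k+1}-e_k&=-c\alpha_k\,e_k+\big[N_k(x_{k+1})-N_k(x_k)\big]+c\alpha_k\,N_k(x_k).
\end{aligned}
\end{equation}
If $cL\alpha_k\le1$ for all $k$, the iterates stay in $X$. Indeed, $\beta=c_\beta\alpha_k$ is then at most $1/L_G$, so by induction $\|v_{k+1}\|\le(1-\beta\mu)M+\beta C_F\le M$.

\section{Theoretical Analysis}
We follow a single error vector,
\[
u_k=(z_k-z_{\lambda_k},\ e_k).
\]
The next lemma says that its mean increment points toward zero, up to the motion of $\lambda_k$, and that the whole increment has size of order $\alpha_k$.

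\begin{lemma}\label{lem:step}
Suppose that Assumptions A, B, C and Eq.~\eqref{eq:gains} hold, and that $cL\alpha_k\le1$ for all $k$. With $R_k=\|u_k\|+\|d_k\|+\sigma$, we have
\begin{align*}
\langle u_k,\ \E_k[u_{k+1}-u_k]\rangle&\le-c\alpha_k\|u_k\|^2+2L\alpha_k\|u_k\|\,\|d_k\|,\\
\E_k\|u_{k+1}-u_k\|^2&\le(7cL^2\alpha_kR_k)^2.
\end{align*}
\end{lemma}

Appendix~A.2 reads both bounds off Eq.~\eqref{eq:update}. For any weight $D\in(0,1]$, consider the potential
\[
\Phi_k=f(\lambda_k)-f^*+D\|u_k\|^2\ \ge\ 0.
\]
Only two choices remain. A large $c$ makes the terms of order $\alpha_k$ in $\E_k\Phi_{k+1}-\Phi_k$ negative. A small $\delta$ then lets them absorb all terms of order $\alpha_k^2$ except the noise.

\begin{theorem}\label{thm}
Suppose that Assumptions A, B, C hold. Fix $D\in(0,1]$ and set
\[
c=9L^2/D,\qquad \bar C=300\,c^2L^4,\qquad 0<\delta\le1/(2\bar C).
\]
Run Algorithm~\ref{alg} with the constants in Eq.~\eqref{eq:gains} and $\alpha_k=\delta/\sqrt{k+1}$. Then for every $K\ge1$,
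\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\E\big[\|\nabla f(\lambda_k)\|^2+\|u_k\|^2\big]\le\frac{2\Phi_0}{\delta\sqrt K}+\frac{2\delta\bar C\sigma^2\ln(K+1)}{\sqrt K}.
\end{equation}
\end{theorem}

The proof is in Appendix~A.3. Dropping $\|u_k\|^2$ gives Theorem~5 of \citet{li} in the form proved in their Appendix~D.4, where the expectation is left implicit. Our values of the constants differ from theirs and are not optimized. Like theirs, they do not depend on $K$, $\sigma$ or the dimension. Their potential puts positive weights $D_1,D_2,D_3$ on the three blocks of $u_k$, and the choice $D=\min\{1,D_1,D_2,D_3\}$ makes our $\Phi_0$ no larger than theirs.

The main text of \citet{li} displays the bound without the logarithm. We recover that form in two cases, and show that it fails in general. Both proofs are in Appendix~B.

\begin{corollary}\label{cor}
The factor $\ln(K+1)$ can be deleted from Eq.~\eqref{eq:main} in each of the following cases:
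\begin{itemize}
\item[a)] the schedule is replaced by the constant rate $\alpha_k=\delta/\sqrt K$;
\item[b)] $f-f^*\le B$ everywhere, and $\Phi_0$ is replaced by $\bar\Phi=\max\{\Phi_0,\ B+\delta\bar C\sigma^2\}$.
\end{itemize}
\end{corollary}

\begin{proposition}\label{prop:log}
Fix any $\delta,c_\tau,c_\beta,c_\eta>0$ and let $\alpha_k=\delta/\sqrt{k+1}$. There is $\kappa>0$ with the following property. For every large $K$, there are a problem satisfying Assumptions A, B, C with $C_F=L_F=L_G=\mu=1$ and some $\sigma>0$, and an initial state with $v_0=0$ and $\Phi_0=0$, for which
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\lambda_k)\|^2\ge\frac{\kappa\sigma^2\ln K}{\sqrt K}.
\]
\end{proposition}

Thus the display without the logarithm is false for every $\bar C$ that depends only on the constants in Assumptions A and B and on the parameters of the algorithm, as the $\bar C$ of \citet{li} does.

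\section{Conclusion}
With a suitable ratio of learning rates, the three errors of FSLA behave as one stochastic approximation sequence with a monotone drift. The convergence theorem then follows from the descent inequality and one expansion of a squared norm, and the resulting dependence on $K$ is sharp for the decreasing schedule.

\begin{thebibliography}{99}
\bibitem[Chen et~al.(2023)]{masoba}
X.~Chen, T.~Xiao and K.~Balasubramanian. Optimal algorithms for stochastic bilevel optimization under relaxed smoothness conditions. arXiv:2306.12067, 2023.
\bibitem[Chu et~al.(2025)]{pnp}
T.~Chu, D.~Xu, W.~Yao, C.~Yu and J.~Zhang. A provably convergent plug-and-play framework for stochastic bilevel optimization. arXiv:2505.01258, 2025.
\bibitem[Cutkosky and Orabona(2019)]{storm}
A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.
\bibitem[Dagr\'eou et~al.(2022)]{soba}
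M.~Dagr\'eou, P.~Ablin, S.~Vaiter and T.~Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. \emph{NeurIPS}, 2022.
\bibitem[Ghadimi and Wang(2018)]{gw}
S.~Ghadimi and M.~Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
\bibitem[Huang et~al.(2024)]{huang}
Y.~Huang, Z.~Wu, S.~Ma and Q.~Ling. Single-timescale multi-sequence stochastic approximation without fixed point smoothness: theories and applications. arXiv:2410.13743, 2024.
\bibitem[Khalil(2002)]{khalil}
H.~K. Khalil. \emph{Nonlinear Systems}, third edition. Prentice Hall, 2002.
\bibitem[Li et~al.(2021)]{li}
J.~Li, B.~Gu and H.~Huang. A fully single loop algorithm for bilevel optimization without Hessian inverse. arXiv:2112.04660, 2021; \emph{AAAI}, 2022.
\bibitem[Robbins and Monro(1951)]{rm}
H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Annals of Mathematical Statistics}, 22:400--407, 1951.
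\bibitem[Shen and Chen(2022)]{shen}
H.~Shen and T.~Chen. A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414, 2022.
\bibitem[Zeng and Doan(2024)]{zeng}
S.~Zeng and T.~T. Doan. Fast two-time-scale stochastic gradient method with applications in reinforcement learning. arXiv:2405.09660, 2024.
\bibitem[Zhou et~al.(2026)]{zhou}
Y.~Zhou, L.~Luo, G.~Dai and H.~Ye. On the convergence of single-loop stochastic bilevel optimization with approximate implicit differentiation. arXiv:2602.23633, 2026.
\end{thebibliography}

\appendix
\section{Proof for Theorem~\ref{thm} and the Lemmas}

\subsection{Proof for Proposition~\ref{prop:L}}
Each block of $H$ and $h$, sampled or not, is a constant multiple of $q(\lambda,\omega)-Q(\lambda,\omega)v$, where $q$ and $Q$ are Lipschitz and $\|Q\|\le L_G$. On $X$ such a map is Lipschitz, because
\[
\|Qv-Q'v'\|\le L_G\|v-v'\|+M\|Q-Q'\|.
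\]
Its sampled version is unbiased, with root mean squared error at most $(1+M)\sigma$. So a) holds with some constant $L_0\ge2L_G/\mu$. Lemma~\ref{lem:mono}, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:root} give
\[
\|z_{\lambda'}-z_\lambda\|\le\|H(\lambda,z_{\lambda'})\|=\|H(\lambda,z_{\lambda'})-H(\lambda',z_{\lambda'})\|\le L_0\|\lambda-\lambda'\|.
\]
Hence $\nabla f(\lambda)=h(\lambda,z_\lambda)$ is Lipschitz with constant $L=L_0(1+L_0)$, which serves for all the claims.\qed

\subsection{Proof for the One-Step Lemma~\ref{lem:step}}
Write $\alpha=\alpha_k$ and $R=R_k$, and note that $\alpha\le c\alpha\le1$.

\medskip
\noindent\emph{The mean.} The noise $N_k$ uses only the samples $\xi^4,\xi^5$, which are independent of the past and of $x_{k+1}$. Thus $\E_kN_k(x_k)=\E_kN_k(x_{k+1})=0$. Since $\lambda_{k+1}$ is determined by the past, Eq.~\eqref{eq:update} gives
\[
\E_k[u_{k+1}-u_k]=-c\alpha\,\big(H(x_k),e_k\big)-(s,0),\qquad
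s=c\alpha\big[H(\lambda_{k+1},z_k)-H(x_k)\big]+z_{\lambda_{k+1}}-z_{\lambda_k}.
\]
Proposition~\ref{prop:L} gives $\|s\|\le2L\alpha\|d_k\|$, and Lemma~\ref{lem:mono} gives $\langle u_k,(H(x_k),e_k)\rangle\ge\|u_k\|^2$. The first bound follows.

\medskip
\noindent\emph{The size.} We use the triangle inequality for $|Y|_k=(\E_k\|Y\|^2)^{1/2}$. Since $H(\lambda_k,z_{\lambda_k})=0$, we have $\|H(\lambda_{k+1},z_k)\|\le L(\|d_k\|+\|u_k\|)$, and sampling adds at most $L\sigma$. Therefore
\[
|z_{k+1}-z_k|_k\le cL\alpha R,\qquad |x_{k+1}-x_k|_k\le2cL\alpha R,\qquad \|z_{\lambda_{k+1}}-z_{\lambda_k}\|\le L\alpha R.
\]
The map $N_k$ is $2L$-Lipschitz on $X$, so
\[
|e_{k+1}-e_k|_k\le c\alpha\|u_k\|+2L\cdot2cL\alpha R+c\alpha L\sigma\le5cL^2\alpha R.
\]
Adding the bounds for the increments of $z_k$, $z_{\lambda_k}$ and $e_k$ gives $|u_{k+1}-u_k|_k\le7cL^2\alpha R$.\qed

\subsection{Proof for the Convergence Theorem~\ref{thm}}
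Consider any deterministic rates $\alpha_k\in(0,\delta]$. They satisfy $cL\alpha_k\le1$, so Lemma~\ref{lem:step} applies. Drop the index $k$ from $\alpha,d,u,R$ and put $g=\nabla f(\lambda_k)$. By Eq.~\eqref{eq:root},
\[
\|d-g\|^2\le\big(\|e_k\|+L\|z_k-z_{\lambda_k}\|\big)^2\le2L^2\|u\|^2.
\]
The $L$-smoothness of $f$ and the identity $2\langle g,d\rangle=\|g\|^2+\|d\|^2-\|d-g\|^2$ then give
\[
f(\lambda_{k+1})-f(\lambda_k)\le-\frac\alpha2\|g\|^2-\frac\alpha2\|d\|^2+L^2\alpha\|u\|^2+\frac L2\alpha^2R^2.
\]
Expanding the square and using Lemma~\ref{lem:step}, with $Dc=9L^2$ and $D\le1$, we get
\[
D\big(\E_k\|u_{k+1}\|^2-\|u\|^2\big)\le-18L^2\alpha\|u\|^2+4L\alpha\|u\|\,\|d\|+49c^2L^4\alpha^2R^2.
\]
Add these two inequalities and use $4L\|u\|\,\|d\|\le16L^2\|u\|^2+\frac14\|d\|^2$:
\[
\E_k\Phi_{k+1}-\Phi_k\le-\frac\alpha2\|g\|^2-\frac\alpha4\|d\|^2-L^2\alpha\|u\|^2+50c^2L^4\alpha^2R^2.
\]
The last term is at most $\frac12\bar C\alpha^2(\|u\|^2+\|d\|^2+\sigma^2)$, and $\frac12\bar C\alpha\le\frac14$. Hence
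\begin{equation}\label{eq:descent}
\E_k\Phi_{k+1}\le\Phi_k-\frac{\alpha_k}2\big(\|\nabla f(\lambda_k)\|^2+\|u_k\|^2\big)+\frac12\bar C\alpha_k^2\sigma^2.
\end{equation}
Now let $\alpha_k=\delta/\sqrt{k+1}$, take expectations, and sum over $k<K$. Since $\Phi_K\ge0$, $\alpha_k\ge\delta/\sqrt K$ and $\sum_{k<K}\alpha_k^2\le2\delta^2\ln(K+1)$, we obtain Eq.~\eqref{eq:main}.\qed

\section{More Details about the Logarithmic Factor}

\subsection{Proof for Corollary~\ref{cor}}
For a), sum Eq.~\eqref{eq:descent} and use $\sum_{k<K}\alpha_k^2=\delta^2$. For b), let $a_k=\E\Phi_k$. Since $\|u_k\|^2\ge\Phi_k-B$, Eq.~\eqref{eq:descent} gives
\[
a_{k+1}\le\Big(1-\frac{\alpha_k}2\Big)a_k+\frac{\alpha_k}2\big(B+\delta\bar C\sigma^2\big),
\]
so $0\le a_k\le\bar\Phi$ for all $k$. As $1/\alpha_k$ increases, summation by parts yields $\sum_{k<K}(a_k-a_{k+1})/\alpha_k\le\bar\Phi\sqrt K/\delta$. It remains to multiply Eq.~\eqref{eq:descent} by $2/\alpha_k$, take expectations, sum, and use $\sum_{k<K}\alpha_k\le2\delta\sqrt K$.\qed

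\subsection{Proof for Proposition~\ref{prop:log}}
In our example, the sample drawn at step $j$ pushes a new coordinate uphill past a critical point, which prevents its return. This raises the objective by order $\alpha_j^2$, and so by order $\ln K$ in total. One more coordinate turns this height into a persistent gradient. Throughout, $K$ is large in terms of $\delta$ and $c_\eta$.

\medskip
\noindent\emph{Reduction.} Take $G=\omega^2/2$ and $F(\lambda,\omega;\xi)=f(\lambda)+\langle\xi,\lambda\rangle$, where $\E\xi=0$, $\|\xi\|=1$ and $f\ge f(0)=0$. Start all variables at zero. Then $\Phi_0=0$, $\omega_k=v_k=0$, $e_0=0$, and
\[
\lambda_{k+1}=\lambda_k-\alpha_k\big(\nabla f(\lambda_k)+e_k\big),\qquad e_{k+1}=(1-c_\eta\alpha_k)e_k+c_\eta\alpha_k\xi_{k+1},
\]
where $\xi_{k+1}$ now denotes the sample of $F$ used in line 7. Replacing $f$ by $\sigma^2f(\cdot/\sigma)$ and $\xi$ by $\sigma\xi$ multiplies the iterates and gradients by $\sigma$, and preserves the Lipschitz constant of $\nabla f$. If $\nabla f$ is bounded, a small $\sigma$ gives $C_F\le1$. So it suffices to prove the bound for $\sigma=1$ with $\nabla f$ bounded and $1$-Lipschitz.

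\medskip
\noindent\emph{The objective.} Let $\phi(0)=0$ and, for $t\ne0$,
\[
\phi(t)=\int_0^{|t|}s\sin^2(\ln s)\,ds=\frac{t^2}{8}\big(2-\cos(2\ln|t|)-\sin(2\ln|t|)\big)\ge\frac{t^2}{14}.
\]
The derivative $\phi'$ is odd and $2$-Lipschitz, and $0\le\phi'(t)\le t$ for $t\ge0$. Since $\exp(\pi)<24$, it has a zero in $[t/24,t]$ for every $t>0$. Write $\lambda=(p,y)\in\R^{K^2}\times\R$, put $\ell=\ln K$, $r^2=2\delta\ell\sqrt K$ and $\varepsilon=\min\{1/25,c_\eta/3\}$, and define
\[
S(p)=\sum_i\phi(p^{(i)}),\qquad\Psi=\ell\big(1-\exp(-S/\ell)\big),\qquad f(p,y)=\varepsilon\,\Psi(p)\big(2-\sin(y/r)\big).
\]
We have $0\le\Psi\le\ell$. From $\|\nabla S\|^2\le14S$ we get $\|\nabla\Psi\|^2\le3\ell$ and, almost everywhere, $\|\nabla^2\Psi\|\le8$. Thus $\nabla f$ is bounded and locally Lipschitz, and almost everywhere
\[
\|\nabla^2f\|\le\varepsilon\big(24+\sqrt{3\ell}/r+\ell/r^2\big)\le1.
\]
So $\nabla f$ is $1$-Lipschitz. Let $\xi$ be a uniformly random signed coordinate vector of the $p$-block. With probability at least $1-\binom K2/K^2\ge\frac12$, the samples $\xi_1,\dots,\xi_K$ use distinct coordinates. We work on this event.

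\medskip
\noindent\emph{Each push is retained.} Fix $j$ with $\sqrt K\le j\le K/4$, so that $c_\eta\alpha_k\le\frac14$ for $k\ge j$. Consider the coordinate used by $\xi_{j+1}$, and assume by symmetry that the sign of this sample is negative. Let $t_k$ and $-q_k$ be that coordinate of $p_k$ and $e_k$. Then $t_{j+1}=0$, $q_{j+1}=c_\eta\alpha_j$, and for $j<k<K$,
\[
t_{k+1}=t_k-\alpha_kw_k\phi'(t_k)+\alpha_kq_k,\qquad q_{k+1}=(1-c_\eta\alpha_k)q_k,
\]
where $w_k=\varepsilon\exp(-S(p_k)/\ell)(2-\sin(y_k/r))\in[0,c_\eta]$. By induction $t_k\ge0$, $q_k>0$ and $t_{k+1}\ge(1-c_\eta\alpha_k)t_k+\alpha_kq_k$. Hence $t_{k+1}/q_{k+1}\ge t_k/q_k+\alpha_k$. With $\theta_k=c_\eta\sum_{j<i<k}\alpha_i$, we also have $q_k\ge c_\eta\alpha_j(1-\theta_k)$, and so
\[
t_k\ge\alpha_j\theta_k(1-\theta_k).
\]
The sequence $\theta_k$ starts at $0$, has increments at most $\frac14$, and exceeds $\frac14$ before time $K/2$. So at some time $k\le K/2$ we have $\theta_k\in[\frac14,\frac12]$ and $t_k\ge3\alpha_j/16$. Choose a zero $t^*$ of $\phi'$ in $[\alpha_j/128,\,3\alpha_j/16]$. Each map $t\mapsto t-\alpha_kw_k\phi'(t)$ is nondecreasing and fixes $t^*$, and $q_k>0$. Therefore $t_k\ge t^*$ from that time until time $K$.

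\medskip
\noindent\emph{The gradient stays large.} Summing over $j$, for $K/2\le k<K$ we obtain
\[
S(p_k)\ge\frac{\delta^2}{14\cdot128^2}\sum_{\sqrt K\le j\le K/4}\frac1{j+1}\ge\frac{\delta^2\ell}{42\cdot128^2}.
\]
Thus $\Psi(p_k)\ge\kappa_0\ell$, where $\kappa_0>0$ depends only on $\delta$. The coordinate $y$ receives no noise and $|\partial_yf|\le\ell/r$, so $|y_k|\le2\delta\sqrt K\,\ell/r=r$ and $\cos(y_k/r)\ge\frac12$. Consequently
\[
\|\nabla f(\lambda_k)\|^2\ge|\partial_yf(\lambda_k)|^2\ge\frac{\varepsilon^2\kappa_0^2\ell^2}{4r^2}=\frac{\varepsilon^2\kappa_0^2\ln K}{8\delta\sqrt K}.
\]
This holds for at least $K/3$ indices on an event of probability at least $\frac12$. The proposition follows with $\kappa=\varepsilon^2\kappa_0^2/(48\delta)$.\qed

\end{document}
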